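\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.8in]{geometry}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\tail}{\operatorname{tail}}
\newcommand{\Rc}{R_{\rm cen}}
\newcommand{\Rl}{R_{\rm loc}}
\newcommand{\F}{\mathcal F_{s,N}}
\newcommand{\ii}{\mathrm i}

\begin{document}
\title{Spatially Adaptive Divide and Conquer:\\ How Many Rounds of Communication Are Needed?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace{-3em}

\begin{abstract}
\noindent
We determine, up to logarithmic factors, how the minimax risk for a piecewise smooth signal depends on the number of communication rounds. The setting is the white noise model with total sample size $n$, $m$ machines, $r\le\log n$ rounds, and a piecewise $s$-H\"older signal with at most $N\le n/m$ well separated breakpoints. The result covers every budget large enough to transmit the estimate of a single machine. When $N\ge n^{1/(1+2s)}$, the centralized rate costs $Nm^{1/(2^r-1)}$ bits per machine, so each further round saves a power of $m$. When $N$ is fixed, $m=n^p$ and randomness is shared, $r\ge2$ rounds allow adaptation over $[s_{\min},s_{\max}]$ with minimal communication if and only if $ps_{\max}\le 2^r-1$. The lower bounds follow from a general theorem, which bounds the $r$-round cost of any finite family of signals from both sides by an iterated ellipsoid width.
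\end{abstract}

\section{Introduction}
When data are spread over many machines, a statistical procedure pays for the bits it transmits and for the number of times the machines must wait for one another. If the smoothness $s$ of the signal is known, one round is enough. With total sample size $n$, about $n^{1/(1+2s)}$ bits per machine are then necessary and sufficient for the minimax rate \cite{ZL,SvZ20,CW}.

Unknown smoothness changes this. For $m=n^p$ machines, Szab\'o and van Zanten \cite{SvZ22} proved that one round can adapt in both risk and communication to regularities below $1/(4p)-1/2$, but not to two regularities above this value. Cai and Wei \cite{CW} found that one-round adaptation costs of the order of $m^3$ additional bits in total. Kal, Szab\'o, Guhaniyogi, Pillai and Pati \cite{Kal} then showed that interaction helps. They use a short first round to select a truncation level and a second round to estimate. This gives adaptation over Besov balls $B^s_{2,\infty}$, with nearly minimal communication, whenever $m\le n^{1/(1+2s_{\max})}$.

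Their result invites the question of whether one round of tuning is all that adaptation requires. A single truncation level suits signals that are equally smooth everywhere. A main purpose of wavelet methods, however, is \emph{spatial} adaptation \cite{DJ}, in which the resolution is raised only near singularities. The tuning parameter then includes the locations of the singularities, and no single machine can find these accurately enough.

We answer the question for piecewise H\"older signals with at most $N\le n/m$ separated breakpoints, and for every $r\le\log n$. All rates below are meant up to logarithmic factors.
\begin{itemize}
\item \textbf{The minimax risk for each number of rounds:} Let $\Rc$ and $\Rl$ be the minimax rates based on all the data and on one machine. If the total budget $B$ suffices to transmit one machine's estimate, the $r$-round minimax risk is
\[
\Rc+\Big(\frac{m}{nB}\Big)^{s/(1+s)}+\Rl^{\,2^{-r}}\Big(\frac{mN^2}{nB}\Big)^{1-2^{-r}}.
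\]
A deterministic procedure attains it without knowing $s$. For $N\ge n^{1/(1+2s)}$, the rate $\Rc$ costs $Nm$ bits per machine in one round, $Nm^{1/3}$ in two and $Nm^{1/7}$ in three. If $m=n^p$, then $(1+o(1))\log_2\log n$ rounds are necessary and sufficient to reduce this to $N$.
\item \textbf{The exact range of adaptation:} Let $N$ be fixed, $m=n^p$ and $r\ge2$, and allow shared randomness. Optimal risk and optimal communication are attainable for all $s\in[s_{\min},s_{\max}]$ at once if and only if $ps_{\max}\le2^r-1$. Thus a single jump can defeat any prescribed number of rounds.
\item \textbf{A geometric description of interaction:} For any finite family $S$ of signals, the $r$-round cost is bounded above and below by a deterministic width of $S$. The parameters in the two bounds differ by factors polynomial in $r$ and $\log(m|S|)$, and the upper bound needs $m$ to exceed such a factor. The lower bound rests on a dimension-free inequality for characteristic functions (Lemma~\ref{lem:key}).
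\end{itemize}

The closest lower bounds are those of Acharya, Canonne, Sun and Tyagi \cite{ACST}. They separate interactive from noninteractive protocols for sparse and block-sparse means, and relate both to compressive sensing. The bounds in \cite{BGMNW,ACSTu} allow unlimited interaction and do not distinguish between numbers of rounds. Liu \cite{Liu} shows that interaction helps when variables, rather than observations, are divided between two parties. Barnes, Han and \"Ozg\"ur \cite{BHO} bound the trace of the Fisher information of a message at one parameter value; we need a single matrix of small trace that controls all pairs of values in a ball. Zooming in on a jump is familiar from adaptive sampling \cite{LBM}, and exponents involving $2^{-r}$ occur for batched bandits \cite{PRCS}. In those problems the form of the observations is prescribed, whereas here a machine may send any function of its data and may reuse its data.

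Section~\ref{sec:model} fixes the model. Section~\ref{sec:width} states the general theorem, and Section~\ref{sec:adaptive} gives the procedures and rates for piecewise smooth signals. Section~\ref{sec:conclusion} discusses what remains open. All proofs are in the Appendix.

\section{Distributed signal-in-white-noise model}\label{sec:model}
Let $n\ge3$ and $\sigma^2=m/n$. Machine $k$ observes
\[
dY^{(k)}_x=f(x)\,dx+\sigma\,dW^{(k)}_x,\qquad x\in[0,1],\quad k=1,\dots,m,
\]
where the $W^{(k)}$ are independent Brownian motions.

In each round of an \emph{$r$-round protocol} the machines send messages simultaneously. A message may depend on the sender's data and private randomness, on a shared random variable $U$ independent of the data, and on all messages of earlier rounds. It belongs to a prefix-free set of binary words determined by $U$ and the earlier messages. This set may consist of the empty word, so a machine can be told to stay silent. The estimator is a function of $U$ and the messages. We write $\hat B$ for the total length of all messages. Broadcasts by the central machine are not charged.

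The $s$-H\"older norm on an interval is the sum of the supremum norms of the derivatives of order $0,\dots,\lceil s\rceil-1$ and the H\"older constant, with exponent $s-\lceil s\rceil+1$, of the last of them. For $N\ge1$, the class $\F$ consists of the functions $f$ for which at most $N$ \emph{breakpoints} cut $[0,1]$ into pieces of length at least $1/(4N)$, on each of which $f$ has $s$-H\"older norm at most $L$. The positions and sizes of the jumps in $f$ and its derivatives are unknown. Put
\[
d_s=n^{1/(1+2s)},\qquad \bar d_s=(n/m)^{1/(1+2s)},\qquad \Rc=\frac{d_s+N}{n},\qquad \Rl=\sigma^2(\bar d_s+N).
\]
We fix $L>0$ and $0<s_{\min}\le s_{\max}$. The notation $x\lessapprox y$ means $x\le C(\log n)^Cy$, where $C$ depends only on these three numbers.

\section{The cost of $r$ rounds for a finite family}\label{sec:width}
Let $S\subset L^2[0,1]$ be finite, and let the loss be a pseudometric $\rho$ on $S$. For a positive semidefinite operator $A$, write $\|v\|_A^2=\langle v,Av\rangle$. Fix an accuracy $\delta$ and a cap $a$. Set $W_0(S)=0$ if $S$ has $\rho$-diameter at most $\delta$, and $W_0(S)=\infty$ otherwise. Then define
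\begin{align*}
W_t(S)&=\inf_{0\preceq A\preceq aI}\ \max\Big\{\tr A,\ \max_{g\in S}W_{t-1}\big(\{f\in S:\|f-g\|_A\le\sigma\}\big)\Big\},\\
W_r(S;\delta,a,R)&=\max_{g\in S}W_r\big(\{f\in S:\|f-g\|_2\le R\sigma\}\big).
\end{align*}
This width is the value of a deterministic game, and it is monotone in $S$. An opponent reveals a ball of radius $R\sigma$. In each round we choose the shape of an ellipsoid, the opponent chooses its centre, and the signals outside it are discarded. After $r$ rounds the remaining set must have diameter at most $\delta$, and we pay the largest trace used. An eigenvalue of $A$ plays the role of the number of machines that report on the corresponding direction.

\begin{theorem}\label{thm:width}
There is a universal constant $C$ such that the following holds for all integers $m,r,D\ge1$, all $b\ge1$ and all $\Lambda\ge C\{r\log(2mrD|S|)\}^5$.
\begin{enumerate}
\item[(a)] Let $S_1,\dots,S_D$ be images of $S$ under linear isometries of its span onto mutually orthogonal subspaces. Suppose that an $r$-round protocol outputs $\hat f_j\in S_j$ such that, for all $f=f_1+\dots+f_D$ with $f_j\in S_j$,
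\[
E_f\hat B\le Db,\qquad \frac1D\sum_{j=1}^DP_f\big(\rho(\hat f_j,f_j)>\delta\big)\le\frac1{10}.
\]
Then $W_r(S;2\delta,\Lambda m,1/\Lambda)\le\Lambda b$.
\item[(b)] If $m\ge\Lambda$ and $W_r(S;\delta,m/\Lambda,\Lambda)<b$, then some $r$-round protocol satisfies $E_f\hat B\le\Lambda b$ and $P_f(\rho(\hat f,f)>\delta)\le1/10$ for all $f\in S$.
\end{enumerate}
\end{theorem}

The number of copies $D$ enters $\Lambda$ only through its logarithm. This makes part (a) usable for nonparametric classes.

\section{Adaptive distributed methods}\label{sec:adaptive}
\subsection{Adaptation under a fixed budget}\label{sec:fixed}
Two short vectors of linear functionals of $f$ are attached to each dyadic interval $I$ (see Appendix~\ref{sec:wavelet}). The vector $\theta_I$ holds the multiwavelet coefficients. The contrast $T_I$ compares the polynomial fits on the two neighbours of $I$, and is large when $I$ contains a pronounced breakpoint. A machine \emph{reports} $I$ by sending its name and the empirical versions of $\theta_I$ and $T_I$. Numbers are rounded to multiples of $1/n$ and clipped at a large power of $n$, so a report takes $O(\log n)$ bits.

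An interval of length $2^{-i}$ has \emph{level} $i$. Let
\[
i_0=\lceil\log_2(16N)\rceil,\qquad i_1=\lceil\log_2(16n)\rceil,\qquad N_*=32N(i_1+2).
\]
Given $B\ge N$, we replace $B$ by $B\vee N_*$, which costs a logarithmic factor. For $i_0\le i\le i_1$, each machine holds a list $\mathcal L_i$ of at most $N_*$ intervals of level $i$. Initially these are the $3N$ intervals with the largest empirical $|T_I|$ in its own data. Every round has the following steps.
\begin{enumerate}
\item \emph{Queries.} The \emph{scan} of level $i\le i_1$ covers all intervals of that level and has size $q=2^i$. The \emph{zoom} of depth $j\ge0$ from level $i\ge i_0$, where $i+j\le i_1$, covers the level $i+j$ descendants of the members of $\mathcal L_i$ and has size $q=N_*2^j$. All scans and zooms with $q\le B$ are carried out.
\item \emph{Reports.} Each interval in a query is reported by a group of $m\wedge\lfloor B/q\rfloor$ cyclically consecutive machines. In a scan, successive intervals receive successive groups. In a zoom, the $2^j$ positions within an ancestor receive successive groups. The central machine averages the reports. It ignores intervals not reported by their whole group, which can occur only in the first round.
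\item \emph{New lists.} From each query the central machine retains the $3N$ intervals with the largest averaged $|T_I|$. The retained intervals of level $i$ are broadcast as the new common list $\mathcal L_i$.
\end{enumerate}
Let
\[
\nu(q)=C_\nu\log n\,\Big(\frac{\sigma^2q}{B}+\frac1n\Big),
\]
with $C_\nu$ a large constant. To estimate $\theta_I$, take its average from the query of smallest size $q$ in which $I$ was reported, and keep it if its norm exceeds $2\sqrt{\nu(q)}$. All other coefficients are set to zero. The estimator $\hat f$ is the resulting expansion, clipped to $[-L,L]$.

The procedure uses $B$, $N$, $L$ and $s_{\max}$, but not $s$. Define
\[
\mathcal J_r(B)=\Rl^{\,2^{-r}}\Big(\frac{\sigma^2N^2}{B}\Big)^{1-2^{-r}},\qquad
\Psi_r(B)=\Rc+\Big(\frac{\sigma^2}{B}\Big)^{s/(1+s)}+\mathcal J_r(B).
\]

\begin{theorem}\label{thm:rate}
Let $mN\le n$, $1\le r\le\log n$, $s\in[s_{\min},s_{\max}]$ and $B\ge\bar d_s+N$.
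\begin{enumerate}
\item[(a)] The procedure above always has $\hat B\lessapprox B$, each machine sends $\lessapprox B/m+N$ bits, and
\[
\sup_{f\in\F}E_f\|\hat f-f\|_2^2\lessapprox\Psi_r(B).
\]
\item[(b)] Every $r$-round protocol with $\sup_{f\in\F}E_f\hat B\le B$ has
\[
\sup_{f\in\F}E_f\|\hat f-f\|_2^2\gtrapprox\Psi_r(B).
\]
\end{enumerate}
\end{theorem}

The two parts match, because $\Psi_r(xB)\ge\Psi_r(B)/x$ for $x\ge1$. The second term of $\Psi_r$ is the known rate for globally smooth signals \cite{ZL,SvZ20,CW}. Only the third term involves $r$. It is a weighted geometric mean of the risk of one machine and the error $\sigma^2N^2/B$ of estimating $N$ parameters from $B/N$ machines each. Every round halves the weight of the former.

\subsection{Adaptation with minimal communication}\label{sec:minimal}
As in \cite{SvZ22,Kal}, we now ask that the number of bits also adapt to $s$. The energy statistics of \cite{Kal} are unsuitable here, since one jump gives level $i$ an energy of order $2^{-i}$ whatever $s$ is. We instead estimate the energy that remains once the largest coefficients are removed. This uses the tail sketches of sparse recovery \cite{NS}. Shared random projections are also used for distributed testing in \cite{SVvZ}.

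We add the following to the procedure of Section~\ref{sec:fixed}.
\begin{enumerate}
\item In round one, for each level $i_0\le i\le i_1$, all machines send $C\log n$ independent shared sketches of their empirical coefficients, as defined in Lemma~\ref{lem:sketch} with $u=\lceil s_{\max}\rceil N$. Each sketch is averaged over the machines. The level is \emph{flagged} if the median of the squared averages exceeds $C'2^i\log n/n$. Here $C$ and $C'$ are large constants.
\item In round one, machine $1$ reports all $I$ of level at most $i_1$ whose empirical $|\theta_I|$ exceeds $2\sqrt{\nu(B)}$. For the final estimator, this counts as a query of size $B$ covering all intervals of level at most $i_1$.
\item In round two, all machines report the flagged levels in full. For the final estimator, these count as queries of size $0$.
\end{enumerate}

\begin{theorem}\label{thm:adapt}
Let $mN\le n$, $2\le r\le\log n$ and $B\ge mN$. For every $s\in[s_{\min},s_{\max}]$ and $f\in\F$, the extended procedure sends in expectation $\lessapprox B/m+d_s$ bits from each machine, and
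\[
E_f\|\hat f-f\|_2^2\lessapprox\Rc+\mathcal J_r(B).
\]
\end{theorem}

\begin{corollary}\label{cor}
Let $m=\lfloor n^p\rfloor$ with $0<p<1$. Risks and numbers of bits are understood up to powers of $\log n$.
\begin{enumerate}
\item[(a)] Fix $N\ge1$ and $r\ge2$. An $r$-round protocol that has risk $n^{-2s/(1+2s)}$ and expected cost $n^{1/(1+2s)}$ bits per machine on $\F$, for all $s\in[s_{\min},s_{\max}]$, exists if and only if
\[
p\,s_{\max}\le2^r-1.
\]
\item[(b)] Let $d_s\le N\le n/m$ and $r\le\log n$. To attain the risk $N/n$ on $\F$ in $r$ rounds, an average of $Nm^{1/(2^r-1)}$ bits per machine is necessary and sufficient. The least number of rounds for which $N$ bits per machine suffice is $(1+o(1))\log_2\log n$.
\end{enumerate}
\end{corollary}

The impossibility in (a) persists when $s=s_{\max}$ is known, so it is caused by the unknown position of the breakpoint.

\section{Conclusion}\label{sec:conclusion}
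For piecewise smooth signals, tuning once and then estimating can be polynomially more expensive than tuning repeatedly. Theorem~\ref{thm:rate} gives the value of each further round, and Theorem~\ref{thm:width} reduces such questions for other families to geometry.

We have not determined the logarithmic factors. The procedures need a bound $N$ that also controls the separation of the breakpoints. The two sides of Theorem~\ref{thm:width} agree only when $\log|S|$ is small and the width is stable under the stated changes of its parameters. Adaptation to $N$, random design regression and uncertainty quantification are not treated here.

\appendix
\section*{\LARGE Appendix}
\section{Notations}
\begin{center}
\begin{tabular}{l|l}
\textbf{Symbol}&\textbf{Definition}\\\hline
$|v|$&Euclidean norm\\
$\gamma$&Standard Gaussian measure on a Euclidean space\\
$\chi_u(x)$&$\exp(\ii\langle u,x\rangle+|u|^2/2)$, so that $\int\chi_u\,d\gamma=1$\\
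$\TV$, $\KL$&Total variation distance and Kullback--Leibler divergence\\
$\|Z\|_{\psi_2}$&Sub-Gaussian norm, $\inf\{t>0:Ee^{|Z|^2/t^2}\le2\}$\\
$\tail_u(x)$&Squared distance from $x$ to the vectors with at most $u$ nonzero entries
\end{tabular}
\end{center}
Unnumbered constants $c,C$ may change from line to line. They are universal in the proof of Theorem~\ref{thm:width} and in Appendix~\ref{sec:lemmas}. Elsewhere they may depend on $L$, $s_{\min}$ and $s_{\max}$.

\section{Proofs}
\subsection{Proof of Theorem \ref{thm:width}(a)}
Rescale so that $\sigma=1$. After restricting $S$ to the opponent's ball and translating, we may assume that $0\in S$ and $|\theta|\le\eta:=1/\Lambda$ for all $\theta\in S$. Machine $k$ holds independent vectors $X_{kj}\sim N(\theta_j,I)$, $j\le D$, in the span of $S$. The rest of its data is noise, which we regard as private randomness. Put
\[
\epsilon=c_1/r,\qquad\zeta=\epsilon/(mD),\qquad J=\lceil3\log(1/\zeta)\rceil,
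\]
where the small universal constant $c_1$ is fixed in Step 5. The constant in $\Lambda$ is chosen afterwards.

\medskip\noindent\emph{Step 1: bounded likelihood ratios.}
Let $G=\{x:|\langle\theta,x\rangle|\le1/2\text{ for all }\theta\in S\}$. For $\theta\in S$, the complement of $G$ has $N(\theta,I)$-probability at most $2|S|e^{-1/(32\eta^2)}\le\zeta$. Let $P_\theta$ be $N(\theta,I)$ conditioned on $G$. On $G$,
\begin{equation}\label{eq:lr}
p_\theta(x):=\frac{dP_\theta}{dP_0}(x)=e^{\langle\theta,x\rangle-|\theta|^2/2}\,(1+O(\zeta))\in[1/2,2].
\end{equation}
From now on let $X_{kj}\sim P_{\theta_j}$. This multiplies the expected cost and the error probabilities by at most $(1-\zeta)^{-mD}\le2$.

\medskip\noindent\emph{Step 2: reduction to one copy.}
We combine the direct sum argument of \cite{GMN} with the minimax argument of \cite{Br}. For a protocol with independent inputs $X_k\sim P_\theta$, let $\Pi_t$ consist of the shared randomness and the messages of the first $t$ rounds. Let $\mathrm{err}_\theta$ be the probability that the loss exceeds $\delta$. Let $\mathcal I_\theta=\sum_kI_\theta(X_k;\Pi_r)$, where $I_\theta$ is mutual information under $\theta$.

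Given a prior $\pi$ on $S$, use shared randomness to draw a uniform index $j$ and independent $\theta_{j'}\sim\pi$ for $j'\ne j$. Each machine puts its input in block $j$ and simulates the other blocks privately. The machines then run the given protocol and output its $j$th estimate. For fixed $(\theta_1,\dots,\theta_D)$, independence and the prefix property give
\[
\sum_{k,j}I(X_{kj};\Pi_r\mid U)\le H(\Pi_r\mid U)\le2Db .
\]
Hence the $\pi$-average of $\mathrm{err}_\theta+\mathcal I_\theta/(100b)$ is at most $0.22$. Both terms are linear when protocols are mixed by shared randomness, and $S$ is finite. The minimax theorem therefore gives one $r$-round protocol with
\begin{equation}\label{eq:onecopy}
\mathrm{err}_\theta\le1/4,\qquad\mathcal I_\theta\le25b\qquad\text{for all }\theta\in S.
\end{equation}
We work with this protocol.

\medskip\noindent\emph{Step 3: a trigonometric substitute for $p_\theta$.}
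The series $e^{\arcsin w}=\sum_j\alpha_jw^j$ has $\alpha_j\ge0$ and $\sum_j\alpha_j=e^{\pi/2}<5$. Write
\[
\mathsf T(z)=\sum_{j\le J}\alpha_j\sin^jz=\sum_{|j|\le J}\beta_je^{\ii jz},\qquad\text{so that }\sum_j|\beta_j|\le5.
\]
For complex $|z|\le0.6$ we have $|\sin z|\le2/3$, and so $|\mathsf T(z)-e^z|\le5\zeta$. With $Z\sim N(0,1)$, define for $|u|\le3\eta$
\[
F_u(x)=\sum_{|j|\le J}\beta_j\chi_{ju}(x)=E\,\mathsf T\big(\langle u,x\rangle+\ii|u|Z\big).
\]
Replacing $\mathsf T$ by the exponential in the last expression gives $e^{\langle u,x\rangle-|u|^2/2}$. Let $u=\theta\in S$ and $x\in G$. The argument of $\mathsf T$ has modulus at most $0.6$ unless $|Z|>0.3/\eta$. Also $|\mathsf T(y+\ii v)|\le5e^{J|v|}$ and $J\eta\le1$. By Cauchy--Schwarz, the exceptional event contributes at most $Ce^{-c/\eta^2}\le\zeta$. Together with \eqref{eq:lr}, this gives
\begin{equation}\label{eq:sub}
|F_\theta-p_\theta|\le C\zeta\quad\text{on }G,\qquad\theta\in S.
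\end{equation}
We may assume $3J\eta\le c_0$, the constant of Lemma~\ref{lem:key}. That lemma then gives, for $|u|,|v|\le3\eta$,
\begin{equation}\label{eq:F}
\Big|\int(F_u-F_v)\,d\mu\Big|\le5J\|u-v\|_{M(\mu)},\qquad\int|F_u-F_v|^2d\gamma\le CJ^2|u-v|^2.
\end{equation}

\medskip\noindent\emph{Step 4: one round.}
Given the shared randomness and the inputs, the probability of a transcript is a product of $m$ factors, the $k$th of which involves only $X_k$. The machines are therefore conditionally independent given $\Pi_t$. Let $\mu_{kt}$ be the conditional law of $X_k$ given $\Pi_t$ when $\theta=0$. It depends only on $\Pi_{t-1}$ and the $t$th message of machine $k$. Put
\[
l_{kt}(\theta)=\int p_\theta\,d\mu_{kt}\in[1/2,2].
\]
Under $\theta$, the conditional law of $X_k$ is $\mu^\theta_{kt}=p_\theta\mu_{kt}/l_{kt}(\theta)$. Given $\Pi_{t-1}$, the $t$th message of machine $k$ has likelihood ratio $l_{kt}(\theta)/l_{k,t-1}(\theta)\in[1/4,4]$ with respect to $\theta=0$. Define the following functions of $\Pi_{t-1}$:
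\[
h_t(u,v)^2=\sum_kE_0\Big[\Big|\int(F_u-F_v)\,d\mu_{kt}\Big|^2\,\Big|\,\Pi_{t-1}\Big],\qquad
M_t=25J^2\sum_kE_0\big[M(\mu_{kt})\,\big|\,\Pi_{t-1}\big].
\]
Then $h_t$ is a pseudometric, and $h_t(u,v)\le\|u-v\|_{M_t}$ by \eqref{eq:F}.

Let $\mathsf K_t^\theta$ be the conditional law of the messages of round $t$ given $\Pi_{t-1}$. The map $(x,y)\mapsto\sqrt{x/y}$ is Lipschitz on $[1/2,2]^2$, and $l_{k,t-1}=E_0[l_{kt}\mid\Pi_{t-1}]$. By Jensen's inequality, the squared Hellinger distance between the conditional laws of the $k$th message under $\theta$ and $\theta'$ is thus at most $CE_0[(l_{kt}(\theta)-l_{kt}(\theta'))^2\mid\Pi_{t-1}]$. Summing over $k$ and using \eqref{eq:sub} and $\sqrt m\zeta\le\epsilon$, we get
\begin{equation}\label{eq:tv}
\TV(\mathsf K_t^\theta,\mathsf K_t^{\theta'})\le Ch_t(\theta,\theta')+C\epsilon,\qquad\theta,\theta'\in S.
\end{equation}

Next we show that, for a universal $C_5$ and every $\theta\in S$,
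\begin{equation}\label{eq:moments}
E_\theta\tr M_t\le C_5J^2b,\qquad E_\theta h_t(u,v)^2\le C_5J^2m|u-v|^2 .
\end{equation}
In each summand, $E_0[\,\cdot\mid\Pi_{t-1}]$ is at most $4E_\theta[\,\cdot\mid\Pi_{t-1}]$. For the first bound we use the Holley--Stroock comparison. The entropy functional satisfies
\[
\operatorname{Ent}_P(\varphi)=\inf_{y>0}\int\big(\varphi\log(\varphi/y)-\varphi+y\big)\,dP,
\]
and the integrand is nonnegative. Taking $\varphi=d\mu_{kt}/dP_0$ and using $P_0\le2P_\theta$ gives $\KL(\mu_{kt}\|P_0)\le4\KL(\mu^\theta_{kt}\|P_\theta)$. Moreover,
\[
\KL(\mu_{kt}\|\gamma)\le\KL(\mu_{kt}\|P_0)+2\zeta,\qquad\sum_kE_\theta\KL(\mu_{kt}^\theta\|P_\theta)\le\mathcal I_\theta.
\]
The first bound now follows from Lemma~\ref{lem:key}, \eqref{eq:onecopy} and $m\zeta\le1\le b$. For the second, Jensen's inequality and $\mu_{kt}\le4\mu^\theta_{kt}$ give $E_\theta h_t(u,v)^2\le16m\int|F_u-F_v|^2dP_\theta$. Now use $P_\theta\le4\gamma$ and \eqref{eq:F}.

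\medskip\noindent\emph{Step 5: a strategy for the game.}
Let $\mathsf P^\theta_t$ be the law of $\Pi_t$ under $\theta$. Along the game we construct laws $\mathsf Q_t$ such that
\begin{equation}\label{eq:hybrid}
\TV(\mathsf P_t^\theta,\mathsf Q_t)\le Ct\epsilon\quad\text{for every $\theta$ that survives round $t$.}
\end{equation}
Let $\mathsf Q_0$ be the law of the shared randomness. In round $t$, put
\[
\mathcal E=\{\tr M_t\le C_5J^2b/\epsilon\},\qquad\bar M=\epsilon^{-2}\int_{\mathcal E}M_t\,d\mathsf Q_{t-1},\qquad a=C_5J^2m/\epsilon^2 .
\]
We play the operator $A$ obtained from $\bar M$ by lowering all eigenvalues above $a$ to $a$. Then $\tr A\le C_5J^2b/\epsilon^3\le\Lambda b$ and $a\le\Lambda m$. If the opponent answers with the centre $g$, we obtain $\mathsf Q_t$ by following $\mathsf Q_{t-1}$ with the kernel $\mathsf K_t^g$.

Suppose that $\theta$ survives, so that $\|\theta-g\|_A\le1$. Let $u-\theta$ be the projection of $g-\theta$ on the eigenspaces whose eigenvalues were lowered. Then
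\[
|u|\le3\eta,\qquad a|u-\theta|^2\le1,\qquad\|u-g\|_{\bar M}\le1.
\]
A maximal coupling gives
\[
\TV(\mathsf P^\theta_t,\mathsf Q_t)\le\TV(\mathsf P^\theta_{t-1},\mathsf Q_{t-1})+\int\TV(\mathsf K^\theta_t,\mathsf K^g_t)\,d(\mathsf P^\theta_{t-1}\wedge\mathsf Q_{t-1}).
\]
By \eqref{eq:tv} and the triangle inequality, the integral is at most
\[
\mathsf P^\theta_{t-1}(\mathcal E^c)+CE_\theta h_t(\theta,u)+C\int_{\mathcal E}h_t(u,g)\,d\mathsf Q_{t-1}+C\epsilon .
\]
The first two terms are $O(\epsilon)$ by \eqref{eq:moments}. The third is at most $C\epsilon\|u-g\|_{\bar M}\le C\epsilon$ by Cauchy--Schwarz. This proves \eqref{eq:hybrid}.

For $c_1$ small, any two survivors $\theta,\theta'$ of round $r$ satisfy $\TV(\mathsf P_r^\theta,\mathsf P_r^{\theta'})<1/2$. By \eqref{eq:onecopy}, some output is within $\delta$ of both. Hence $\rho(\theta,\theta')\le2\delta$.\qed

\subsection{Proof of Theorem \ref{thm:width}(b)}
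Again let $\sigma=1$, and put $\ell=\log(2mr|S|)$. The machines first agree on a ball without communicating, by the random shifts of \cite{MPX}. With probability at least $0.99$, all local maximum likelihood estimators $\tilde f_k\in S$ are within $z=C\sqrt\ell$ of $f$. Draw shared independent exponential variables $\xi_g$, $g\in S$, with mean $200z$. Let $g_0(f)$ maximize $\xi_g-\|f-g\|_2$ over $g$.

By the memoryless property, the largest of these values exceeds the second largest by more than $2z$ with probability at least $e^{-0.01}$. When both events occur, $g_0(\tilde f_k)=g_0(f)$ for all $k$. With probability at least $0.99$ we also have
\[
\|g_0(f)-f\|_2\le\max_g\xi_g\le R:=200z\log(100|S|)\le\Lambda.
\]
In round one, each active machine uses $g_0(\tilde f_k)$ and begins its message with the name of this point. Later rounds use the point named by machine $1$. At the price of probability $0.03$, we may analyse the protocol in which $g_0=g_0(f)$ is announced and is within $R$ of $f$.

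Follow a strategy with traces at most $b$ on the ball of radius $R$ around $g_0$. Its operators have norm at most $\bar a=\min(m/\Lambda,b)$, and $\bar a\ge1$. Each round uses $m_1=\lceil C\ell R^2\bar a\rceil$ fresh machines, and $rm_1\le m$. Let the current operator $A$ have eigenpairs $(\lambda_j,v_j)$. Independently for each active machine and each $j$, shared randomness requests a bit with probability $\lambda_j/\bar a$. The bit is the sign of
\[
\int v_j\,dY^{(k)}-\langle v_j,g_0\rangle+RZ_{kj},
\]
where the $Z_{kj}$ are independent standard normal variables.

The sign is positive with probability $\Phi(\langle v_j,f-g_0\rangle/\sqrt{1+R^2})$, and the argument of $\Phi$ lies in $[-1,1]$. The Hellinger affinity between the outcomes of the round under two signals $f,f'$ in the ball is therefore at most
\[
\exp\{-cm_1\|f-f'\|_A^2/(\bar aR^2)\}.
\]
By a union bound, the maximum likelihood estimator $g$ over the surviving set satisfies $\|f-g\|_A\le1$, except with probability $0.01/r$. We take $g$ as the opponent's move, and output any final survivor. The total failure probability is below $1/10$. The expected cost is at most $rm_1b/\bar a+Cm_1\ell\le\Lambda b$.\qed

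\subsection{Proof of Theorem \ref{thm:rate}(a)}\label{sec:upper}
A query involves at most $B$ reports, of which at most $B/m+N_*$ come from any one machine. There are $O(\log^2n)$ queries per round. This proves the bounds on communication.

\medskip\noindent\emph{Step 1: the good event.}
There are polynomially many intervals of level at most $i_1$ and groups of consecutive machines. With probability at least $1-n^{-3}$, for all such intervals and all such groups, the averages of $\theta_I$ and $T_I$ have squared error at most $C\sigma^2\log n$ divided by the size of the group. This event is uniform over the lists, so reuse of the data causes no difficulty. Its complement contributes $O(n^{-3})$ to the risk, and we work on the event from now on.

For $C_\nu$ large, a query of size $q$ then has squared errors at most $\nu(q)$, and a single machine has squared errors at most $\nu(B)$. The thresholded estimates satisfy
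\begin{equation}\label{eq:thr}
|\hat\theta_I-\theta_I|^2\le9|\theta_I|^2,\qquad\text{and}\qquad|\hat\theta_I-\theta_I|^2\le9\nu(q)\ \text{ if $I$ was reported in a query of size $q$.}
\end{equation}

\medskip\noindent\emph{Step 2: retention.}
Let $e(h)$ be the energy of a breakpoint at scale $h$, as in Lemma~\ref{lem:wav}. An interval of length $h$ and level in $[i_0,i_1]$ is \emph{exposed} if it contains a breakpoint with $e(h)\ge C_1h^{2s+1}$. The other intervals of these levels are \emph{ordinary}. By that lemma, $|\theta_I|^2\le Ce(h)$ for exposed intervals and $|\theta_I|^2\le Ch^{2s+1}$ for ordinary ones.

In a query of size $q$, all but at most $3N$ intervals have averaged contrast at most $Ch^{s+1/2}+\sqrt{\nu(q)}$. An exposed interval has averaged contrast at least $c\sqrt{e(h)}-Ch^{s+1/2}-\sqrt{\nu(q)}$. Here $c$ and $C$ are the constants of Lemma~\ref{lem:wav}. For large $C_1,C_2\ge1$ it follows that
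\begin{equation}\label{eq:retain}
\text{an exposed interval reported in a query with }C_2\nu(q)\le e(h)\text{ is retained.}
\end{equation}
Likewise, every exposed interval with $e(h)\ge\lambda_0:=C_2\nu(B)$ is on the initial list of every machine. Note also that $C_2\nu(q)\le\lambda_0$ implies $q\le B$, so any such query is carried out.

\medskip\noindent\emph{Step 3: following one breakpoint.}
Put $C_4=2C_1$ and $\omega=C_3\sigma^2\log n/B$, with $C_3$ so large that
\begin{equation}\label{eq:nu}
C_2\nu(q)\le C_3\log n/n+\omega q/C_4\qquad\text{for all }q.
\end{equation}
Define
\[
\lambda_*=\frac{C_3\log n}n+\omega N_*+\omega^{\frac{2s+1}{2s+2}},\qquad Q_0=N_*\lambda_0+\lambda_0^{\frac{2s}{2s+1}},
\]
and, for $t\ge1$,
\[
\lambda_t=\min\big\{\lambda_0,\ \lambda_*+\sqrt{\omega Q_{t-1}}\big\},\qquad Q_t=N_*\lambda_t .
\]
Fix a breakpoint that has exposed intervals. By Lemma~\ref{lem:wav}(iii), they occupy consecutive levels. Let $I_*$ be the longest, $h_*$ its length and $e_*=e(h_*)$. Either $h_*=2^{-i_0}$ or $e_*\le e(2h_*)<C_1(2h_*)^{2s+1}$. In both cases
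\begin{equation}\label{eq:top}
1/h_*\le C_4\big(N_*+e_*^{-1/(2s+1)}\big).
\end{equation}
Suppose that $e_*\ge\lambda_*$. If moreover $e_*<\lambda_0$, then \eqref{eq:nu} and \eqref{eq:top} give $C_2\nu(1/h_*)\le\lambda_*\le e_*<\lambda_0$. In that case a scan retains $I_*$ in every round.

We claim that each exposed interval of this breakpoint with $e(h)\ge\lambda_t$ is reported in round $t$ in a query with $C_2\nu(q)\le\lambda_t$. We argue by induction on $t\ge1$. By Step 2 and the induction hypothesis, the exposed intervals of this breakpoint with energy at least $\lambda_{t-1}$ are on all lists when round $t$ starts. If $e(h)\ge\lambda_{t-1}$, the zoom of depth zero works, because $C_2\nu(N_*)\le\min(\lambda_0,\lambda_*)$.

Otherwise $\lambda_t\le e(h)<\lambda_{t-1}\le\lambda_0$, so that $\lambda_t=\lambda_*+\sqrt{\omega Q_{t-1}}$. By \eqref{eq:nu} it suffices to find a query that covers the interval and has $q\le C_4Q_{t-1}/\lambda_t$. We use that $e(h)/h$ is nondecreasing, and distinguish three cases.
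\begin{itemize}
\item Let $e_*\ge\lambda_{t-1}$. Take the shortest ancestor, of length $h'$, with $e(h')\ge\lambda_{t-1}$. It is exposed and listed, and $h'/h\le2e(h'/2)/e(h)\le2\lambda_{t-1}/\lambda_t$. The zoom from it has $q\le2Q_{t-1}/\lambda_t$.
\item Let $e_*<\lambda_{t-1}$ and $t\ge2$. Then $I_*$ is listed, and $h_*/h\le e_*/e(h)\le\lambda_{t-1}/\lambda_t$. The zoom from $I_*$ has $q\le Q_{t-1}/\lambda_t$.
\item Let $e_*<\lambda_0$ and $t=1$. By \eqref{eq:top}, the scan has $q=1/h\le e_*/(h_*e(h))\le C_4Q_0/\lambda_1$.
\end{itemize}
This proves the claim. If instead $e_*<\lambda_*$, all exposed intervals of the breakpoint have $e(h)<\lambda_*$. In either case, \eqref{eq:thr} shows that each exposed interval has squared error at most $C(\lambda_*+\lambda_r)$.

\medskip\noindent\emph{Step 4: summation.}
Let $y_t=(\omega N_*)^{1-2^{-t}}(Q_0/N_*)^{2^{-t}}$. Then $y_1=\sqrt{\omega Q_0}$ and $y_t=\sqrt{\omega N_*y_{t-1}}$. Since $\omega N_*\le\lambda_*$, induction gives $\lambda_t\le3\lambda_*+y_t$. Also $Q_0\lessapprox\Rl$, so $Ny_r\lessapprox\mathcal J_r(B)$.

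There are at most $N(i_1+1)$ exposed intervals. The levels below $i_0$ contain fewer than $32N$ intervals, all of which are scanned, and they contribute at most $CN\lambda_*$. The levels above $i_1$ contribute at most $C(n^{-2s}+N/n)\le C\Rc$. Hence
\begin{equation}\label{eq:sum}
\sum_{I\text{ not ordinary}}|\hat\theta_I-\theta_I|^2\lessapprox\Rc+N\lambda_*+\mathcal J_r(B).
\end{equation}
The assumption $B\ge\bar d_s$ has not been used so far.

An ordinary interval satisfies
\begin{equation}\label{eq:ord}
|\hat\theta_I-\theta_I|^2\le C\min\{h^{2s+1},\nu(1/h)\}.
\end{equation}
For $1/h\le B$ this follows from the scan. For $1/h>B\ge\bar d_s$ it follows from $h^{2s+1}\le\sigma^2\le\nu(1/h)$. The ordinary intervals of one level therefore contribute
\[
\lessapprox\min\Big\{h^{2s},\ \frac{\sigma^2}{Bh^2}+\frac1{nh}\Big\}\le\Big(\frac{\sigma^2}B\Big)^{s/(1+s)}+\frac{d_s}n .
\]
Finally, $\sigma^2N^2/B\le\mathcal J_r(B)$ because $B\ge N$. The term $N(\sigma^2/B)^{(2s+1)/(2s+2)}$ is the geometric mean of $\sigma^2N^2/B$ and $(\sigma^2/B)^{s/(1+s)}$. Thus $N\lambda_*\lessapprox\Psi_r(B)$, and the risk bound follows.\qed

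\subsection{Proof of Theorem \ref{thm:rate}(b)}
The bound $c\Rc$ holds even with access to all the data. It follows from Assouad's lemma \cite{Tsy}, applied to $\lceil d_s\rceil$ smooth bumps and to step functions with values $\pm c\sqrt{N/n}$ on $N$ equal pieces. If $B>n^3$, then $\Psi_r(B)\le C\Rc$, so assume $B\le n^3$.

We apply Theorem~\ref{thm:width}(a) with the $L^2$ distance and $b=B/D$. The copies are translates of a set $S$ to $D$ equal blocks of $[0,1]$. Both $D$ and $|S|$ will be polynomial in $n$, so we can take $\Lambda=C(\log n)^{10}$ with $C$ as large as needed. Given $\hat f$, let $\hat f_j$ be the element of $S_j$ closest to $\hat f$ on block $j$. Then $\sum_j\|\hat f_j-f_j\|_2^2\le4\|\hat f-f\|_2^2$. If all sums $f_1+\dots+f_D$ lie in $\F$, Markov's inequality gives
\begin{equation}\label{eq:reduce}
W_r(S;2\delta,\Lambda m,1/\Lambda)>\Lambda b\quad\Longrightarrow\quad\sup_{f\in\F}E_f\|\hat f-f\|_2^2\ge D\delta^2/40 .
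\end{equation}

\medskip\noindent\emph{The smooth term.}
Let $D=\lfloor(B/\sigma^2)^{1/(2s+2)}\rfloor$. Then $b\ge1$, because $B\ge\bar d_s$. Take $S=\{0,g\}$, where $g$ is a rescaled smooth bump in the first block with $\|g\|_2^2=\sigma^2/(2\Lambda^2b)$. This is at most $D^{-2s-1}/\Lambda^2$, so all sums lie in $\F$. No operator with trace at most $2\Lambda^2b$ discards either point. Thus \eqref{eq:reduce} applies with $\delta=\|g\|_2/3$, and the risk is at least $c\Lambda^{-2}(\sigma^2/B)^{s/(1+s)}$.

\medskip\noindent\emph{The breakpoint term: construction.}
If $\bar d_s\ge N$, let $D=N$ and $V=\lceil\bar d_s/N\rceil$. In this case let $\phi$ be a fixed smooth nondecreasing function, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1/2,\infty)$. If $\bar d_s<N$, then $N\ge2$, and we let $D=\lfloor N/2\rfloor$, $V=1$ and $\phi=\mathbf 1_{[0,\infty)}$. In both cases
\[
N/3\le D\le N,\qquad V\le b,\qquad DV\ge(\bar d_s+N)/6.
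\]
Let $K$ be the power of two in $[2b,4b)$. Divide the middle half of the first block into $V$ windows $[u,u+w)$, where $w=1/(2DV)$. Define $\alpha>0$ by $\alpha^2w=\sigma^2/(2\Lambda^2)$. Let $S$ consist of the $VK$ functions
\[
x\mapsto\alpha\,\phi\Big(\frac{x-u}{w}\Big)\mathbf 1\{x<\tau\},\qquad\tau=u+\frac w2+\frac{lw}{2K},\quad0\le l<K .
\]
In the first case each block has one breakpoint, and $w\ge1/(4\bar d_s)$ gives $\alpha w^{-s}\le C/\Lambda$. In the second case each block has two breakpoints, and $\sigma^2N\le1$ gives $\alpha\le1/\Lambda$. All pieces have length at least $1/(4N)$. Hence all sums lie in $\F$. The set $S$ has diameter at most $\sigma/\Lambda$, and neighbouring values of $\tau$ in a window give squared distance $\sigma^2/(4\Lambda^2K)$.

\medskip\noindent\emph{The breakpoint term: the opponent.}
Call a set of consecutive values of $\tau$ in one window an \emph{arc}. Suppose that $k$ surviving points are partitioned into arcs of $k'\ge2$ points each, and that $\tr A\le2\Lambda^2K$. In each arc choose two distinct points at maximal $A$-distance. The differences $\Delta_j$ of these pairs have disjoint supports. They are thus orthogonal, and
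\[
\sum_j\|\Delta_j\|_A^2\le\max_j\|\Delta_j\|_2^2\,\tr A\le\sigma^2k'/2 .
\]
There are $k/k'$ arcs, so one of them has squared $A$-diameter at most $\sigma^2k'^2/(2k)$. If $k'\le\sqrt{2k}$, the opponent keeps this whole arc by placing the centre in it.

Let $k_0=VK$, and let $k_t$ be the largest power of two not exceeding $\sqrt{2k_{t-1}}$. Since $K\ge2V$, we have $K\ge k_1\ge k_2\ge\dots\ge2$, so the required partitions exist. Also $2k_t\ge\sqrt{2k_{t-1}}$, whence $2k_r\ge(VK)^{2^{-r}}$. After $r$ rounds an arc of $k_r$ points survives. Its squared diameter is at least
\[
\frac{k_r}2\cdot\frac{\sigma^2}{4\Lambda^2K}\ge\frac{\sigma^2(VK)^{2^{-r}}}{16\Lambda^2K}=:9\delta^2 .
\]
Therefore $W_r(S;2\delta,\Lambda m,1/\Lambda)\ge2\Lambda^2K>\Lambda b$. By \eqref{eq:reduce} and $K<4B/D$, the risk is at least
\[
\frac c{\Lambda^2}\,(\sigma^2DV)^{2^{-r}}\Big(\frac{\sigma^2D^2}{B}\Big)^{1-2^{-r}}\gtrapprox\mathcal J_r(B).
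\]
The three lower bounds together prove the statement.\qed

\subsection{Proof of Theorem \ref{thm:adapt}}
Work on the good event of Section~\ref{sec:upper}. The additions do not affect the lists, so \eqref{eq:sum} still holds. The report of machine $1$ bounds the squared error of every interval of level at most $i_1$ by $9\nu(B)$. Hence \eqref{eq:ord} holds without the assumption $B\ge\bar d_s$. Its right side is at most $C\lambda_*$. Since $\sigma^2/B\le1/(nN)$ and $(nN)^{1/(2s+2)}\le d_s+N$, we have $N\lambda_*\lessapprox\Rc$.

Fix a level $i\in[i_0,i_1]$. Let $x$ be its coefficient vector and $\bar x$ the average of the empirical vectors of all machines. Then $|\bar x-x|^2\le C2^i\log n/n$. Apply Lemma~\ref{lem:sketch} and Hoeffding's inequality conditionally on the data. With probability at least $1-n^{-3}$, at every level the median lies between $c\tail_{Cu}(\bar x)$ and $C\tail_u(\bar x)$, up to rounding terms of order $n^{-2}$. The square root of $\tail_u$ is $1$-Lipschitz. For $C'$ large, we obtain the following alternatives.
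\begin{itemize}
\item If the level is flagged, then $2^i/n\le\tail_u(x)$. At most $u$ coordinates belong to intervals containing a breakpoint, so $\tail_u(x)\le C2^{-2is}$. Thus $2^i\le Cd_s$. The level costs $\lessapprox d_s$ bits per machine and has squared error $\lessapprox d_s/n$.
\item If the level is not flagged, then $\tail_{Cu}(x)\le C2^i\log n/n$. Apart from at most $CN$ intervals, the ordinary intervals then contribute at most $C\min(2^{-2is},2^i\log n/n)\lessapprox d_s/n$, by \eqref{eq:thr}. The excluded ordinary intervals contribute at most $CN\lambda_*$.
\end{itemize}
Summing over the levels and adding \eqref{eq:sum} gives the risk bound.

The sketches cost $O(\log^3n)$ bits per machine, and the basic procedure costs $\lessapprox B/m+N\le2B/m$. The additional report of machine $1$ contains only intervals with $|\theta_I|>\sigma$. There are at most $C\bar d_s+N(i_1+1)$ of these. On the exceptional event, which has probability at most $2n^{-3}$, the additions cost $\lessapprox n$ bits per machine and the loss is bounded. This event is negligible for both expectations.\qed

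\subsection{Proof of Corollary \ref{cor}}
(a) Take $B=mNd_{s_{\max}}$. For fixed $N$ we have $\Rl/\Rc\asymp m^{2s/(1+2s)}$, and so
\[
\Big(\frac{\mathcal J_r(B)}{\Rc}\Big)^{2^r}\asymp n^{\psi(s)},\qquad
\psi(s)=\frac{2ps}{1+2s}-(2^r-1)\Big(\frac1{1+2s}+\frac1{1+2s_{\max}}\Big).
\]
The function $\psi$ is increasing, and $\psi(s_{\max})\le0$ exactly when $ps_{\max}\le2^r-1$. In that case Theorem~\ref{thm:adapt} gives the protocol. Otherwise, Theorem~\ref{thm:rate}(b) at $s=s_{\max}$ shows a polynomial loss in risk, which a logarithmic increase of $B$ cannot remove.

(b) Here $\Rc\asymp N/n$ and $\mathcal J_r(B)\asymp(mN/n)(N/B)^{1-2^{-r}}$. These are of the same order at $B=mN\cdot m^{1/(2^r-1)}$. At this budget the second term of $\Psi_r$ is at most $d_s/n$. Theorem~\ref{thm:rate} gives both bounds; a protocol that uses fewer than $\bar d_s+N$ bits is covered by the lower bound at $B=\bar d_s+N$. Finally, $m^{1/(2^r-1)}$ is bounded by a power of $\log n$ if and only if $2^r\ge c\log n/\log\log n$ for some $c>0$.\qed

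\section{Technical lemmas}\label{sec:lemmas}
We use two classical results. Talagrand's comparison inequality \cite[Section 8.6]{Ver} states that a centred real process on $T\subset\mathbb R^q$ with $\|X_x-X_y\|_{\psi_2}\le K|x-y|$ satisfies $E\sup_TX_x\le CK\,E\sup_T\langle g,x\rangle$, where $g$ is standard Gaussian. Gaussian isoperimetry \cite[Section 5.2]{Ver} implies that the $R$-neighbourhood of a set of $\gamma$-measure at least $1/2$ has measure at least $1-e^{-R^2/2}$.

\begin{lemma}\label{lem:key}
There are universal constants $c_0\in(0,1]$ and $C_0$ with the following property. For every probability measure $\mu$ on a Euclidean space with $\KL(\mu\|\gamma)<\infty$, there is $M(\mu)\succeq0$ such that
\[
\tr M(\mu)\le C_0\KL(\mu\|\gamma),\qquad
\Big|\int(\chi_u-\chi_v)\,d\mu\Big|\le\|u-v\|_{M(\mu)}\quad\text{for all }|u|,|v|\le c_0 .
\]
Moreover, $\|\chi_u-\chi_v\|_{L^2(\gamma)}\le3|u-v|$ for $|u|,|v|\le1$.
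\end{lemma}

\begin{proof}
Fix finitely many pairs $u_j,v_j$ in the ball of radius $c_0$, and weights $w_j\ge0$. Put $\Delta_j=u_j-v_j$ and $\beta^2=\|\sum_jw_j^2\Delta_j\Delta_j^\top\|_{\rm op}$. For complex vectors $a$, let
\[
Z_a=\sum_ja_jw_j(\chi_{u_j}-\chi_{v_j}),\qquad K=\sup_{|a|\le1}\|Z_a\|_{\psi_2},
\]
with norms taken under $\gamma$. Each $Z_a$ is centred, and $K<\infty$ because the $\chi_u$ are bounded. We prove $K\le C\beta$ by bounding $K$ in terms of itself. Let $|a|\le1$.

\emph{Second moment.} Since $\int\chi_u\bar\chi_v\,d\gamma=e^{\langle u,v\rangle}$,
\[
\int|Z_a|^2d\gamma=\sum_{k\ge1}\frac1{k!}\Big|\sum_ja_jw_j\big(u_j^{\otimes k}-v_j^{\otimes k}\big)\Big|^2 .
\]
By telescoping, the inner tensor is a sum of $k$ tensors. Up to the order of the factors, each has the form $\sum_ja_jw_j\Delta_j\otimes y_j$ with $|y_j|\le1$. This is the product of a matrix of operator norm $\beta$ and a matrix of Hilbert--Schmidt norm at most $1$. Hence
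\[
\int|Z_a|^2d\gamma\le\beta^2\sum_{k\ge1}k^2/k!\le9\beta^2.
\]
This computation needs only $c_0\le1$. With a single pair it gives the last assertion of the lemma.

\emph{Translations.} Put $a_j(h)=a_je^{\ii\langle v_j,h\rangle}$. Then
\[
Z_a(x+h)=Z_{a(h)}(x)+\sum_ja_jw_j\big(e^{\ii\langle u_j,h\rangle}-e^{\ii\langle v_j,h\rangle}\big)\chi_{u_j}(x).
\]
Since $|\chi_{u_j}|\le2$, Cauchy--Schwarz gives
\begin{equation}\label{eq:shift}
|Z_a(x+h)|\le|Z_{a(h)}(x)|+2\beta|h| .
\end{equation}
Let $\Gamma$ be the matrix with rows $|a_j|v_j^\top$. Its Hilbert--Schmidt norm is at most $c_0$, and
\[
\|Z_{a(h)}-Z_{a(h')}\|_{\psi_2}\le K|a(h)-a(h')|\le K|\Gamma h-\Gamma h'| .
\]
The set $T=\{\Gamma h:|h|\le R\}$ has $E\sup_T\langle g,x\rangle=R\,E|\Gamma^\top g|\le c_0R$. Apply Talagrand's inequality to the real and imaginary parts of $\pm(Z_{a(h)}-Z_a)$. This gives
\[
\int\sup_{|h|\le R}|Z_{a(h)}|\,d\gamma\le3\beta+Cc_0KR .
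\]
The supremum is at most twice this bound on a set of measure at least $1/2$. By \eqref{eq:shift} and isoperimetry, for every $R>0$,
\[
\gamma\big(|Z_a|>6\beta+(2\beta+2Cc_0K)R\big)\le e^{-R^2/2}.
\]
Thus $K\le C'(\beta+c_0K)$, where $C'$ is universal. Choosing $c_0=\min\{1,1/(2C')\}$ gives $K\le2C'\beta$.

\emph{Duality.} We now have $\log\int e^{\lambda\operatorname{Re}Z_a}d\gamma\le C\lambda^2\beta^2$ for all real $\lambda$. The Donsker--Varadhan inequality, optimized over $\lambda$, yields $\int\operatorname{Re}Z_a\,d\mu\le C\beta\sqrt{\KL(\mu\|\gamma)}$. Taking the supremum over $|a|\le1$ and squaring, we get
\[
\sum_jw_j^2\Big|\int(\chi_{u_j}-\chi_{v_j})\,d\mu\Big|^2\le C_0\KL(\mu\|\gamma)\,\beta^2=\max_{M\in\mathcal M}\sum_jw_j^2\|\Delta_j\|_M^2,
\]
where $\mathcal M=\{M\succeq0:\tr M\le C_0\KL(\mu\|\gamma)\}$. We finish as in the proof of Pietsch's domination theorem (compare \cite{FJ}). The minimax theorem, with $(w_j^2)$ ranging over the simplex, gives one $M\in\mathcal M$ that works for all the chosen pairs. By compactness of $\mathcal M$, one $M$ works for all pairs. Taking the admissible $M$ of least Hilbert--Schmidt norm makes the choice measurable in $\mu$.
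\end{proof}

The next lemma is a form of the tail estimate in \cite{NS}.

\begin{lemma}\label{lem:sketch}
Let $u\ge1$ be an integer and $\pi=1/(20u)$. Define the sketch of a vector $x$ by $y=\pi^{-1/2}\sum_j\varepsilon_jg_jx_j$, where $\varepsilon_j\sim\mathrm{Bernoulli}(\pi)$ and $g_j\sim N(0,1)$ are all independent. With probability at least $0.8$,
\[
c\,\tail_{1600u}(x)\le y^2\le20\tail_u(x).
\]
\end{lemma}

\begin{proof}
With probability at least $0.95$, none of the $u$ largest entries is selected. The other entries contribute a variable with second moment $\tail_u(x)$. By Markov's inequality, the upper bound fails with probability at most $0.1$.

For the lower bound put $v=1600u$, and assume $\tail_v(x)>0$. Let $z$ be the $v$th largest of the $x_j^2$, and let $H=\sum_j\min(x_j^2,z)$. Then $H\ge\max\{\tail_v(x),vz\}$. The sum $\sum_j\varepsilon_j\min(x_j^2,z)$ has mean $\pi H$ and variance at most $\pi H^2/v$. By Chebyshev's inequality it is at least $\pi H/2$, except with probability $4/(\pi v)=0.05$. On that event $y$ is conditionally centred Gaussian with variance at least $H/2$. So $y^2\ge cH$ with conditional probability at least $0.95$.
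\end{proof}

\section{Definition and notation for wavelets}\label{sec:wavelet}
We use the multiwavelets of \cite{Alpert}. Let $\kappa=\lceil s_{\max}\rceil$. Dyadic intervals are half open, and $\mathcal P_I$ is the orthogonal projection onto the polynomials of degree less than $\kappa$ on $I$. If $I$ has children $I'$ and $I''$, then $\theta_I\in\mathbb R^\kappa$ is the coordinate vector of $(\mathcal P_{I'}+\mathcal P_{I''}-\mathcal P_I)f$ in an orthonormal basis. For $I=[0,1)$ we append the coordinates of $\mathcal P_If$. Then $\|f\|_2^2=\sum_I|\theta_I|^2$.

Let $I^-$ and $I^+$ be the neighbours of $I$ at the same level. Extend the polynomials $\mathcal P_{I^+}f$ and $\mathcal P_{I^-}f$ to $I$. The contrast $T_I$ is the coordinate vector of their difference in an orthonormal basis of polynomials in $L^2(I)$. If a neighbour is missing, put $T_I=0$. Norms on polynomials of bounded degree are equivalent, so all coordinates of $\theta_I$ and $T_I$ are linear functionals of norm at most $C$.

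For $f\in\F$ and a breakpoint $\tau$, let $\sum_{l<s}a_l(x-\tau)^l$ be the difference between the right and left Taylor polynomials of $f$ at $\tau$. The \emph{energy} of the breakpoint at scale $h$ is
\[
e(h)=\sum_{l<s}a_l^2h^{2l+1}.
\]

\begin{lemma}\label{lem:wav}
Let $f\in\F$, and let $I\ne[0,1)$ be a dyadic interval of length $h$.
\begin{enumerate}
\item[(i)] If $I$ contains no breakpoint, then $|\theta_I|\le Ch^{s+1/2}$. If $I^-\cup I\cup I^+$ contains none, then $|T_I|\le Ch^{s+1/2}$.
\item[(ii)] If $h\le2^{-i_0}$ and $I$ contains the breakpoint $\tau$, then
\[
|\theta_I|\le C\sqrt{e(h)}+Ch^{s+1/2},\qquad|T_I|\ge c\sqrt{e(h)}-Ch^{s+1/2}.
\]
\item[(iii)] The function $e(h)/h$ is nondecreasing, and $e(h)/h^{2s+1}$ is nonincreasing.
\end{enumerate}
\end{lemma}

\begin{proof}
Both $\theta_I$ and $T_I$ vanish on polynomials of degree less than $\kappa$. So (i) follows from Taylor's theorem.

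In (ii), the separation of the breakpoints ensures that $I^\pm$ exist and that $\tau$ is the only breakpoint in $I^-\cup I\cup I^+$. Let $P(x)=\sum_{l<s}a_l(x-\tau)^l$. On this set, $f$ equals the left Taylor polynomial plus $P\mathbf 1\{x\ge\tau\}$, up to an error bounded by $Ch^s$. Hence
\[
|\theta_I|\le\|P\|_{L^2(I)}+Ch^{s+1/2},\qquad|T_I|\ge\|P\|_{L^2(I)}-Ch^{s+1/2}.
\]
The interval $I$ lies within distance $h$ of $\tau$ and contains an interval of length $h/2$ with endpoint $\tau$. Equivalence of norms gives $\|P\|_{L^2(I)}^2\asymp e(h)$, which proves (ii).

Part (iii) holds term by term, because $0\le l<s$.
\end{proof}

\end{document}
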